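# Energy Functions and the Domain of Attraction Boundary of Lossy Power Systems Based on the Cancellation of Pole Slips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for transient stability rely on an energy function, and a power system with transfer conductances may have none. This paper identifies the obstruction for the uniformly damped multi-machine model and its first-order reduction, with the angles taken in $\mathbb R^n$. Call an energy function uniform if it still decreases under small relative disturbances. When all equilibria are hyperbolic, we prove that a uniform energy function exists if and only if no invariant measure off the equilibria has both zero net pole slip and a support totally ordered by the chain relation. When the system modulo $2\pi$ satisfies Axiom A and strong transversality, an energy function of any kind exists if and only if no heteroclinic chain of periodic orbits has pole slips that can cancel. Under the same assumption, the domain of attraction boundary is the closure of the stable manifolds of the equilibria and non-slipping periodic orbits on it, and we determine which slipping orbits lie on it. For two unloaded Morse–Smale areas with small losses and a weak tie line, the criterion gives an explicit, asymptotically sharp threshold for the tie. Four machines already show three regimes: a classical energy function, only non-classical ones, and none at all.

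**Keywords:** Synchronous generator systems, Transfer conductances, Energy function, Domain of attraction boundary, Pole slipping, Periodic orbit, Stable manifold

## 1 Introduction

A power system is transiently stable after a fault if its state at the clearing time lies in the domain of attraction (DOA) of the post-fault operating point. The rotor angles in this question are real numbers. A machine that settles $2\pi$ away from its operating angle has slipped a pole, and its trajectory is not counted as stable.

Direct methods estimate the DOA by sublevel sets of an energy function. Such a function also forces every trajectory on the DOA boundary to converge to an equilibrium, which is the basis of the closest and controlling unstable equilibrium methods [2]. Lossless networks have an energy function of the *classical* form, a periodic function plus a linear function of the angles. Narasimhamurthi [3] showed that this function does not extend in general to lossy networks. Chiang [4] showed that a lossy system need not have an energy function, and that one exists on a prescribed compact set when the conductances are small. To our knowledge, no necessary and sufficient condition has been given.

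A geometric route describes the DOA boundary as a union of stable manifolds [5, 6, 7]. It assumes that all trajectories on the boundary are bounded, a property usually obtained from an energy function. Wu et al. [1] reduce this description to critical elements of index one under a further topological assumption, and compute those elements. Their third example is lossy. Four of the six faces that they draw come from orbits that are periodic only modulo $2\pi$, and hence unbounded in $\mathbb R^n$. This raises two questions. Do such pole-slipping orbits belong to the boundary? What do they imply about energy functions? In larger networks the pole-slipping motion can even be chaotic [8].

In dynamical systems theory, the differential of a classical energy function is essentially a Lyapunov 1-form. Building on Conley [9], Schwartzman [10] and Fried [11], the existence of such forms in a given cohomology class was characterized by Farber, Kappeler, Latschev and Zehnder [12] and by Latschev [13]; see also Marty [14]. Roughly, all recurrent motions must slip into one half-space. This does not decide the existence of an energy function, which need not have a periodic gradient. On noncompact manifolds, Bernard and Suhr [15] obtain steep Lyapunov functions from global hyperbolicity, a condition that excludes equilibria.

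The starting point of this paper is that opposite pole slips do harm only when a single trajectory can perform them one after the other. The obstruction therefore involves both the slips of the recurrent motions and the order in which they can be visited. We prove three results.

- If the equilibria are hyperbolic, a uniform energy function exists exactly when there is no invariant measure off the equilibria with zero net slip and totally ordered support (Theorem 3.3). Nothing is assumed about the size of the losses or the remaining dynamics.
- If the system modulo $2\pi$ satisfies Axiom A and strong transversality, a merely continuous energy function exists exactly when no chain of periodic orbits has slips that can cancel (Theorem 4.3).
- Under the latter assumption, pole-slipping orbits are never needed to generate the DOA boundary. Such an orbit lies on the boundary exactly when its slip can be cancelled on the way to the operating point (Theorem 4.4).

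We then apply the criterion to two unloaded Morse–Smale areas of any size, with small losses and a weak tie line (Theorem 5.1). There is one threshold for classical energy functions and another, which can be strictly lower, for energy functions of any kind.

Section 2 gives the model and the definitions. Section 3 proves the criterion for uniform energy functions. Section 4 treats arbitrary energy functions and the DOA boundary. Section 5 studies two-area systems, and Section 6 concludes.

## 2 Multi-Machine Power Systems and Energy Functions

Consider $n+1$ generators with angles $\theta_i$, inertias $M_i>0$ and a common damping ratio $\eta>0$:
$$
\ddot\theta_i+\eta\dot\theta_i=\frac{P_{\mathrm mi}-P_{\mathrm ei}}{M_i},\qquad
P_{\mathrm ei}=\sum_{j}E_iE_j\big(G_{ij}\cos(\theta_i-\theta_j)+B_{ij}\sin(\theta_i-\theta_j)\big).
$$
Put $\delta_i=\theta_i-\theta_{n+1}$. Subtracting the last equation from the others gives the full system
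$$
\dot\delta=\omega,\qquad \dot\omega=F(\delta)-\eta\omega. \tag{2.1}
$$
The associated reduced system is
$$
\dot\delta=F(\delta). \tag{2.2}
$$
We allow $M_{n+1}=\infty$, which gives the two systems of [1].

Write either system as $\dot x=f(x)$ on $\mathbb R^N$, with flow $\phi_t$. The field $f$ is smooth, globally Lipschitz, and periodic under the lattice $\Gamma=2\pi\mathbb Z^n$ acting on $\delta$. Let $\Pi:\mathbb R^N\to X=\mathbb R^N/\Gamma$ be the projection.

For (2.1), choose $R\ge2$ so that $\omega\cdot\dot\omega\le-\eta|\omega|^2/2$ when $|\omega|\ge R-1$, and let $Z=\{|\omega|\le R\}$. We may increase $R$ at will. For (2.2), let $Z=\mathbb R^n$ and ignore all references to $\omega$. In both cases $\Pi(Z)$ is compact.

Let $\mathcal E$ be the set of equilibria. For a stable equilibrium $p$, let $\mathcal A=\mathcal A(p)\subset\mathbb R^N$ be its DOA. The translates of $\mathcal A$ by $\Gamma$ are pairwise disjoint.

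A closed curve $c$ in $X$ lifts to a curve whose endpoints differ by a vector $d(c)\in\Gamma$, called its **slip**. A periodic orbit $\gamma\subset X$, traversed once, is **closed** if $d(\gamma)=0$ and **pole-slipping** otherwise.

An **energy function** is a continuous function $V:\mathbb R^N\to\mathbb R$ with two properties.

- **E1** $V$ decreases strictly along every nonconstant trajectory.
- **E2** Every forward trajectory on which $V$ is bounded below is bounded.

This includes the differentiable energy functions of [2, 4]. Since $V\ge V(p)$ on $\operatorname{cl}\mathcal A$, an energy function implies assumption **A2** of [1], that all forward trajectories on $\partial\mathcal A$ are bounded. An energy function is **classical** if it is the sum of a $\Gamma$-periodic function and a linear function of $\delta$.

Put $\rho=\min\{1,|f|\}$. A **uniform energy function** is a smooth function $V$ such that, for some $\kappa>0$,
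$$
f\cdot\nabla V\le-\kappa\rho\,(|\nabla V|+\rho)\quad\text{on }\mathbb R^N. \tag{2.3}
$$
Equivalently, $\dot V\le-\kappa\rho^2$ still holds when $f$ is disturbed by any vector of length at most $\kappa\rho$. Such a $V$ satisfies E1. If it is bounded below on a forward trajectory, then $\int\rho^2dt<\infty$, so $\rho\to0$. Under the assumption below the trajectory then converges to an equilibrium, which gives E2. For a lossless network, the potential of (2.2) is both classical and uniform.

- **B1** All equilibria are hyperbolic.

If the Jacobian of $f$ is Hurwitz for one value of $\delta$, then B1 holds for almost every $P_{\mathrm m}$. Indeed, the product $\prod_{i\le j}(\lambda_i+\lambda_j)$ of sums of its eigenvalues is then a nonzero analytic function of $\delta$, independent of $P_{\mathrm m}$. Its zero set is null, and so is the set of $P_{\mathrm m}$ that place an equilibrium there.

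## 3 Balanced Measures and Uniform Energy Functions

Assume B1, and let $U_r$ be the open $r$-neighborhood of $\mathcal E$, in $\mathbb R^N$ or in $X$. Fix a small $r>0$ so that the closed balls of radius $3r$ about the equilibria are disjoint, and so that some smooth periodic function $q$ satisfies
$$
|\nabla q|\le C|f|\ \text{ everywhere},\qquad f\cdot\nabla q\le-|f|^2\ \text{ on }\operatorname{cl}U_{3r}\cup\{|\omega|\ge R-1\}. \tag{3.1}
$$
One takes a quadratic Lyapunov form near each equilibrium and a multiple of $|\omega|^2$ for large $\omega$. By (3.1), a half-trajectory that stays in one of these balls converges to its center.

### 3.1 Approximate Trajectories and Balanced Measures

An **$\epsilon$-path** is a piecewise $C^1$ curve $c$, in $\mathbb R^N$ or $X$, with $\sup|\dot c-f(c)|<\epsilon$. We always take $\epsilon<\eta/4$, so $\epsilon$-paths enter $Z$ and never leave it. An **$\epsilon$-loop** is a closed $\epsilon$-path in $X$ of duration at least $1$. The chain recurrent set $\mathcal R\subset X$ consists of the points that lie on an $\epsilon$-loop for every $\epsilon$.

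A gap of size $\epsilon$ between two $\epsilon$-paths can be spread linearly over a unit of time. This joins them into a $C\epsilon$-path, where $C$ depends only on $f$. We do this without further comment.

For $x,y\in X$, write $x\succeq y$ if for every $\epsilon$ some $\epsilon$-path leads from within $\epsilon$ of $x$ to within $\epsilon$ of $y$. A list of $\epsilon$-loops is an **$\epsilon$-sequence** if one $\epsilon$-path meets them in the listed order.

A **test function** is a smooth function $u$ on $\mathbb R^N$ whose gradient is periodic and vanishes near $\mathcal E$. A nonzero Radon measure $\mu$ on $\Pi(Z\setminus\mathcal E)$ is **balanced** if
$$
\int f\cdot\nabla u\,d\mu=0\quad\text{for every test function }u. \tag{3.2}
$$
It is **ordered** if any two points $x,y$ of its support satisfy $x\succeq y$ or $y\succeq x$.

The periodic test functions in (3.2) express invariance, and the others express zero net slip. For example, let $\mu_i$ be the time measure on a periodic orbit $\gamma_i$. For $m_i>0$, the measure $\sum m_i\mu_i$ is balanced exactly when $\sum m_id(\gamma_i)=0$.

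If $u$ is a test function, so is $u\circ\phi_t$. Integrating (3.2) in $t$ gives
$$
\int(u\circ\phi_t-u)\,d\mu=0. \tag{3.3}
$$
Hence the support of a balanced measure is invariant, and it contains points outside $U_{2r}$.

### 3.2 A Finite Graph

For $0<s<r$, take a smooth, locally finite, $\Gamma$-invariant partition of unity $\{\chi_a\}$ on $\mathbb R^N$ with supports of diameter less than $s$. Arrange that near each equilibrium one of the $\chi_a$ equals $1$.

Draw an edge $a\to b$ if $\chi_a(x)\chi_b(\phi_1x)>0$ for some $x\in Z$, and call such an $x$ a witness of the edge. The quotient by $\Gamma$ is a finite directed graph $\mathcal G_s$. Each of its cycles has a slip in $\Gamma$.

A trajectory in $Z$, sampled at integer times, gives a walk. Conversely, a walk gives a $Cs$-path through chosen witnesses of its edges, and a cycle gives a $Cs$-loop with the same slip.

**Lemma 3.1.** *Let $\mu$ be balanced and $x_0\in\operatorname{supp}\mu$. For every $\epsilon>0$ there are finitely many $\epsilon$-loops, one of them through $x_0$, whose slips sum to zero. In particular $\operatorname{supp}\mu\subset\mathcal R$. If $\mu$ is ordered, the loops can be chosen to form an $\epsilon$-sequence.*

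*Proof.* Take $s$ much smaller than $\epsilon$ and than the distance from $x_0$ to the equilibria. Let $\tilde\mu$ be the periodic lift of $\mu$. Omit the edges $a\to a$ for which $\chi_a=1$ near an equilibrium, and give every other edge the weight
$$
m(a\to b)=\int\chi_a\,(\chi_b\circ\phi_1)\,d\tilde\mu .
$$
The weight is finite, because the integrand vanishes near $\mathcal E$.

Let $h_a$ be numbers with $h_{a+k}=h_a+\xi\cdot k$ for all $k\in\Gamma$, where $\xi\in\mathbb R^n$. Then $u=\sum h_a\chi_a$ is a test function, and
$$
u\circ\phi_1-u=\sum_{a,b}(h_b-h_a)\,\chi_a\,(\chi_b\circ\phi_1).
$$
By (3.3), summing over the edges of $\mathcal G_s$,
$$
\sum m(a\to b)\,(h_b-h_a)=0 .
$$
As $h$ varies, these equations say that inflow equals outflow at every vertex and that the total slip is zero. They form a finite homogeneous linear system with integer coefficients. So there is a nonnegative integer solution with the same support as $m$. It splits into cycles whose slips sum to zero.

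Every edge of positive weight has a witness in $\operatorname{supp}\mu$, and $x_0$ is a witness of one such edge. Using these witnesses gives the required loops.

If $\mu$ is ordered, pick a point $z_i\in\operatorname{supp}\mu$ on each loop and number the loops so that $z_i\succeq z_{i+1}$. Run around each loop a few times and then pass to the next. This path meets the loops in order. ∎

### 3.3 The Existence Criterion

For a path $c:[0,T]\to Z$, let $\tau(c)$ be the time that it spends outside $U_r$.

**Lemma 3.2.** *Let $V$ be a uniform energy function. There are $\epsilon,\kappa_1>0$ such that every $\epsilon$-path in $Z$ with endpoints outside $U_r$ satisfies $V(c(0))-V(c(T))\ge\kappa_1\tau(c)$.*

*Proof.* By (2.3), $(V\circ c)'\le-\kappa\rho^2$ wherever $\kappa\rho\ge\epsilon$. For small $\epsilon$ this covers the complement of $U_r$, where $\rho$ is bounded below. It remains to prove $V(x)\ge V(y)$ for an arc that enters a ball $B(e,r)$, $e\in\mathcal E$, at $x$ and leaves it at $y$.

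This is clear if $\kappa\rho\ge\epsilon$ along the arc. Otherwise the arc comes within $O(\epsilon)$ of $e$, so its duration tends to infinity as $\epsilon\to0$. By compactness, $x$ is then within $o(1)$ of a point $x^*\in\partial B(e,r)$ whose forward trajectory stays in the closed ball. That trajectory converges to $e$. The curve
$$
t\mapsto\phi_t(x^*)+(1-t)(x-x^*),\qquad 0\le t\le1,
$$
is an $o(1)$-path along which $\rho$ is bounded below. Hence $V(x)\ge V(\phi_1x^*)\ge V(e)$. The same argument in backward time gives $V(e)\ge V(y)$.

The required smallness of $\epsilon$ depends only on $f$, $r$ and $\kappa$. It is therefore the same for all translates of $e$. ∎

**Theorem 3.3.** *Under B1, the following are equivalent.*

*(a) There is a uniform energy function.*

*(b) There is no ordered balanced measure.*

*(c) There are $\epsilon,C_0>0$ such that every $\epsilon$-path $c:[0,T]\to Z$ satisfies*
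$$
\tau(c)\le C_0\big(1+|c(T)-c(0)|\big).
$$

*Proof.* **Step 1. (a) implies (b).** Suppose $\mu$ is ordered and balanced. Take $\epsilon$ from Lemma 3.2, and apply Lemma 3.1 with $x_0\notin U_{2r}$. In the path that meets the loops in order, insert $j$ turns of every loop.

The slips sum to zero, so the resulting paths lift to paths in $Z$ whose endpoints do not depend on $j$. Their time outside $U_r$ tends to infinity. Cutting them at their first and last times outside $U_r$ moves the endpoints by at most $2r$. Since $V$ is bounded on compact sets, this contradicts Lemma 3.2.

**Step 2. (b) implies (c).** If (c) fails, there are $(1/k)$-paths $c_k:[0,T_k]\to Z$ with
$$
\tau_k:=\tau(c_k)>k\big(1+|c_k(T_k)-c_k(0)|\big). \tag{3.4}
$$
For $Q\subset\Pi(Z\setminus\mathcal E)$, let $\mu_k(Q)$ be the time that $\Pi c_k$ spends in $Q$, divided by $\tau_k$.

Let $Q$ be compact. There is a $T$ such that every trajectory through $Q$ gets outside $\operatorname{cl}U_{3r}$ within time $T$, forward or backward. Suppose that $k$ is large, $T\le t\le T_k-T$ and $\Pi c_k(t)\in Q$. Then $c_k$ gets outside $U_{2r}$ during $[t-T,t+T]$. Its speed is bounded, so it spends at least a fixed time $t_0>0$ of that interval outside $U_r$. Fubini's theorem gives
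$$
\mu_k(Q)\le 2T/\tau_k+2T/t_0 .
$$
Thus a subsequence converges vaguely to a Radon measure $\mu$. The compact set $\Pi(Z\setminus U_r)$ has mass $1$ for every $\mu_k$, so $\mu\ne0$.

A test function $u$ is Lipschitz on $Z$. By (3.4),
$$
\Big|\int f\cdot\nabla u\,d\mu_k\Big|\le\frac{|u(c_k(T_k))-u(c_k(0))|}{\tau_k}+\frac1k\int|\nabla u|\,d\mu_k\longrightarrow0 .
$$
So $\mu$ is balanced. If $x,y\in\operatorname{supp}\mu$, then $\Pi c_k$ passes within $o(1)$ of both points. One of the two orders occurs for infinitely many $k$, so $\mu$ is ordered.

**Step 3. (c) implies (a).** Take a continuous periodic function $\ell$ with values in $[0,1]$ that vanishes outside $Z\setminus U_r$ and equals $1$ on $\{|\omega|\le R-\frac12\}\setminus U_{2r}$. Define
$$
W(x)=\sup\Big\{\int_0^T\ell(c(t))\,dt-C_0|c(T)|\ :\ T\ge0,\ c\text{ an }\epsilon\text{-path},\ c(0)=x\Big\}. \tag{3.5}
$$
Smoothing a value function over enlarged trajectories is a known device; compare [16]. The terminal cost in (3.5) removes the need for a single linear term.

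Clearly $W(x)\ge-C_0|x|$. If $c$ never reaches $Z$, the expression in (3.5) is at most $0$. If $c$ first reaches $Z$ at $x_1$, it is at most $C_0(1+|x_1|)$ by (c), and $x_1$ is bounded locally uniformly in $x$. So $W$ is locally bounded. A small translate of an $\epsilon$-path is an $\epsilon$-path, so $W$ is lower semicontinuous and hence measurable. Concatenation gives
$$
W(c(0))\ge\int_0^t\ell(c)\,dt'+W(c(t))\quad\text{for every }\epsilon\text{-path }c. \tag{3.6}
$$

Let $W_s$ and $\ell_s$ be mollifications at a radius $s<\min\{r,\frac12\}$ with $s\operatorname{Lip}f<\epsilon/2$. Fix a vector $w$ with $|w|\le\epsilon/2$, and let $y(t)$ solve $\dot y=f(y)+w$. Then $y(t)+h$ is an $\epsilon$-path whenever $|h|\le s$. Averaging (3.6) over $h$ and differentiating at $t=0$ gives $(f+w)\cdot\nabla W_s\le-\ell_s$. Maximizing over $w$,
$$
f\cdot\nabla W_s\le-\tfrac\epsilon2|\nabla W_s|-\ell_s .
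$$

Put $V=MW_s+q$. On $\{|\omega|\le R-1\}\setminus U_{3r}$ we have $\ell_s=1$, and elsewhere (3.1) applies. So for a large constant $M$,
$$
f\cdot\nabla V\le-\tfrac\epsilon2M|\nabla W_s|-|f|^2 .
$$
Since $\rho(|\nabla V|+\rho)\le M|\nabla W_s|+(C+1)|f|^2$, this proves (2.3). ∎

## 4 Balanced Chains and the Domain of Attraction Boundary

A **chain** is a list of periodic orbits $\gamma_1,\dots,\gamma_k$ in $X$, with $k\ge1$, such that $W^u(\gamma_i)$ meets $W^s(\gamma_{i+1})$ for each $i<k$. It is **balanced** if
$$
m_1d(\gamma_1)+\dots+m_kd(\gamma_k)=0\quad\text{for some positive integers }m_i .
$$
It **leads to $p$** if $W^u(\gamma_k)$ meets $\Pi(\mathcal A)$. A closed orbit is a balanced chain of length one.

- **B2** The set $\mathcal R\subset X$ is hyperbolic, and the stable and unstable manifolds of its orbits intersect transversely.

This is Axiom A with strong transversality. It implies B1, holds for Morse–Smale systems, and allows chaotic pole slipping. It concerns all of $X$, whereas the assumptions of [1] concern only the boundary. It does not require bounded trajectories or finitely many periodic orbits.

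### 4.1 Shadowing and the Cancellation of Slips

A trajectory **$r'$-shadows** a path if, after an increasing change of time, it stays within $r'$ of that path. We use the following standard consequences of B2.

- **F1** [9, 17] The set $\mathcal R$ is a finite disjoint union of isolated transitive hyperbolic sets, the basic sets. Each is an equilibrium or contains none. Some smooth function $L$ on $X$ takes distinct constant values on them and has $f\cdot\nabla L<0$ off $\mathcal R$.
- **F2** [17] Given $r'>0$, for small $\epsilon$ every $\epsilon$-path that stays near a basic set is $r'$-shadowed by a trajectory. For a loop near a basic set other than an equilibrium, this trajectory can be taken to close up with the loop. A trajectory that shadows an orbit of $\mathcal R$ within a fixed small distance for all future (past) time lies in its stable (unstable) manifold.
- **F3** [18, 19] On $\Pi(Z)$, every field $C^1$-close to $f$ is orbitally equivalent to $f$ by a homeomorphism close to the identity.

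Part (a) of the next lemma is due to Pilyugin [20] on closed manifolds. We include an argument that also covers (2.1).

**Lemma 4.1.** *Assume B2.*

*(a) Given $r'>0$, for small $\epsilon$ every $\epsilon$-path in $Z$, of finite or infinite duration, is $r'$-shadowed by a trajectory.*

*(b) For small $\epsilon$, let $c_1,\dots,c_k$ be an $\epsilon$-sequence with no loop contained in $U_r$. Then there is a chain $\gamma_1,\dots,\gamma_k$ such that $d(c_i)$ is a positive integer multiple of $d(\gamma_i)$. If an $\epsilon$-path leads from $c_k$ to $\Pi(p)$, the chain leads to $p$.*

*Proof.* (a) We work in $X$ and lift afterwards. Choose regular levels of $L$ that separate the basic sets. For small $\epsilon$, an $\epsilon$-path crosses each level at most once, so the levels cut it into boundedly many portions.

The maximal invariant set between consecutive levels is one basic set. Each portion therefore stays near that set, apart from initial and final pieces of bounded duration. By F2 and continuous dependence, each portion is $o(1)$-shadowed by a trajectory as $\epsilon\to0$.

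These trajectories miss each other by $o(1)$ at the levels. A perturbation of $f$ of $C^1$-size $o(1)$, supported in fixed disjoint collars of the levels, joins them into one trajectory. Now apply F3.

(b) By compactness, each loop lies near a single basic set. That set is not an equilibrium, so F2 gives a periodic orbit $\gamma_i$ with the stated slip. Consider the path that follows $\gamma_i$ for all past time, passes from $c_i$ to $c_{i+1}$, and follows $\gamma_{i+1}$ for all future time. By (a) and F2, its shadow lies in $W^u(\gamma_i)\cap W^s(\gamma_{i+1})$. The last assertion follows in the same way. ∎

The next lemma does not need B2.

**Lemma 4.2.** *Suppose a balanced chain consists of hyperbolic orbits, and each $W^u(\gamma_i)$ meets $W^s(\gamma_{i+1})$ transversely at some point. Then there is no energy function. If the chain leads to $p$, a lift of $\gamma_1$ lies on $\partial\mathcal A$.*

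*Proof.* Choose lifts $\tilde\gamma_i$ and transverse intersection points $z_i\in W^u(\tilde\gamma_i)\cap W^s(\tilde\gamma_{i+1})$. Let $z_0\in\tilde\gamma_1$ and $z_k\in W^u(\tilde\gamma_k)$ be arbitrary.

Apply the $\lambda$-lemma [21] to a Poincaré map of $\gamma_i$ and lift the result. Take a disc that crosses $W^s(\tilde\gamma_i)$ transversely at $z_{i-1}$. After any large number $N_i$ of turns, its forward orbit contains a disc $C^1$-close to a disc of $W^u(\tilde\gamma_i)$ around $z_i+N_id(\gamma_i)$. This holds uniformly for all $C^1$-nearby initial discs.

By induction on $i$, when all $N_i$ are large, some trajectory runs from arbitrarily near $z_0$ to arbitrarily near $z_k+\sum N_id(\gamma_i)$. Taking $N_i=jm_i$ makes the sum zero.

An energy function would therefore satisfy $V(z_0)\ge V(z_k)$ for every $z_0\in\tilde\gamma_1$. If $\gamma_1$ slips, this contradicts E2. If $\gamma_1$ is closed, E1 already fails.

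If the chain leads to $p$, translate all lifts by one vector so that $z_k$ can be chosen in $\mathcal A$. Then every $z_0\in\tilde\gamma_1$ lies in $\operatorname{cl}\mathcal A\setminus\mathcal A$. ∎

**Theorem 4.3.** *Under B2, the following are equivalent.*

*(a) There is an energy function.*

*(b) There is a uniform energy function.*

*(c) There is no balanced chain.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Lemma 4.2.

Suppose (b) fails. Theorem 3.3 and Lemma 3.1 give an $\epsilon$-sequence whose slips sum to zero and whose loops are not all contained in $U_r$. The loops contained in $U_r$ have zero slip, and we discard them. Lemma 4.1(b) turns the remaining loops into a balanced chain. ∎

### 4.2 The Domain of Attraction Boundary

In the next theorem, closed orbits are identified with their lifts to $\mathbb R^N$.

**Theorem 4.4.** *Assume B2, and let $p$ be a stable equilibrium.*

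*(i) With $\sigma$ ranging over the equilibria and closed orbits on $\partial\mathcal A$,*
$$
\partial\mathcal A=\operatorname{cl}\Big(\bigcup_\sigma W^s(\sigma)\Big).
$$

*(ii) If $\partial\mathcal A$ contains no closed orbit, finitely many equilibria suffice in (i). Each of them is a 1-saddle or an interior point of $\operatorname{cl}\mathcal A$.*

*(iii) A pole-slipping orbit has a lift on $\partial\mathcal A$ if and only if it is the first member of a balanced chain that leads to $p$.*

*(iv) Assumption A2 holds if and only if no pole-slipping orbit has a lift on $\partial\mathcal A$. In that case the forward orbit of every bounded subset of $\mathcal A$ is bounded.*

Boundary points interior to $\operatorname{cl}\mathcal A$ do not separate $\mathcal A$ from its exterior. They are customarily discarded by passing to the quasi-stability boundary [6].

*Proof.* **Step 1. The right side of (i) lies in $\partial\mathcal A$.** Let $\sigma\ne p$ be an equilibrium or a closed orbit. If $W^u(\sigma)$ meets $\mathcal A$, the $\lambda$-lemma gives $W^s(\sigma)\subset\partial\mathcal A$. This applies to every $\sigma$ on $\partial\mathcal A$: shadow a path that follows $\sigma$ for all past time, jumps into $\mathcal A$, and runs to $p$.

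**Step 2. The reverse inclusion.** Both sides are invariant, so it suffices to treat $x_0\in\partial\mathcal A\cap Z$. For small $s>0$, let
$$
Q_s=\{y\in\mathcal A\cap Z:\operatorname{dist}(y,\partial\mathcal A)\ge s\}.
$$
The $s$-balls about points of $Q_s$ lie in $\mathcal A$, on which $\Pi$ is injective, and they project into a set of finite volume. Hence $Q_s$ is bounded.

We construct points $x_1,x_2,\ldots\in\partial\mathcal A$. Given $x_i$, choose $y\in\mathcal A$ very close to $x_i$. Its trajectory then stays closer than $s$ to $\partial\mathcal A$ for at least a unit of time and until it has entered $Z$. Since it converges to $p$, it later reaches distance exactly $s$ from $\partial\mathcal A$ for the first time, at a point of $Q_s$. Let $x_{i+1}$ be a boundary point nearest to that point.

The sequence $(x_i)$ is bounded, so two of its terms are within $s$ of each other. Between them we obtain a $Cs$-path that is closed in $\mathbb R^N$ and stays within $Cs$ of $\partial\mathcal A$.

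As $s\to0$, its projection lies near a basic set. By F2 it is $o(1)$-shadowed by an equilibrium or a periodic orbit $\sigma$. The path has zero slip, so in the second case $\sigma$ is closed. Also $\sigma\neq p$.

There are $o(1)$-paths in $\mathbb R^N$ from $x_0$ to $\sigma$ and from $\sigma$ to $p$. Extend them along $\sigma$ for infinite time and shadow them. We find that $W^s(\sigma)$ passes within $o(1)$ of $x_0$ and that $W^u(\sigma)$ meets $\mathcal A$. With Step 1 this proves (i).

**Step 3. Proof of (ii).** Call an equilibrium $\sigma\in\partial\mathcal A$ terminal if some component of $W^u(\sigma)\setminus\{\sigma\}$ lies in $\mathcal A$.

If $\sigma$ is not terminal, a component that meets $\mathcal A$ contains a point $z\in\partial\mathcal A$. By (i), stable manifolds of boundary equilibria pass arbitrarily near $z$. Shadowing gives a nonconstant trajectory from $\sigma$ to such an equilibrium $\sigma'$. Transversality and the $\lambda$-lemma give $W^s(\sigma)\subset\operatorname{cl}W^s(\sigma')$. Since $L(\Pi\sigma')<L(\Pi\sigma)$, finitely many repetitions reach a terminal equilibrium. So the terminal equilibria suffice.

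An equilibrium in $X$ has at most two such components, and each lies in $\mathcal A$ for at most one lift. Hence there are finitely many terminal equilibria.

If a terminal $\sigma$ has index at least two, then $W^u(\sigma)\setminus\{\sigma\}$ is connected and lies in $\mathcal A$. Every point near $\sigma$ and off its local stable manifold then belongs to $\mathcal A$. Thus $\sigma$ is interior to $\operatorname{cl}\mathcal A$.

**Step 4. Proof of (iii).** Sufficiency is Lemma 4.2. Conversely, let a lift of $\gamma$ lie on $\partial\mathcal A$, and put $d=d(\gamma)\neq0$. Fix $x$ on this lift, and fix $s$ so small that Lemma 4.1(b) applies to $Cs$-loops.

For each $j$, a trajectory of $\mathcal A$ starts within $s$ of $x+jd$. Followed until it is near $p$, it gives a walk in $\mathcal G_s$ with displacement $-jd+O(1)$. Erasing loops splits the walk into simple cycles and a simple path of bounded length.

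There are finitely many simple cycles, so along a subsequence the same set of them occurs. The convex cone generated by their slips is closed, and therefore contains $-d$. All these vectors lie in $\Gamma$, so
$$
m\,d+\sum_i m_i\,d(c_i)=0
$$
for positive integers $m,m_i$ and some of these cycles $c_i$, each with nonzero slip. Number the cycles in the order in which one of the walks meets them. Then $\gamma,c_1,c_2,\dots$ is a $Cs$-sequence, followed by a path to $\Pi(p)$. Lemma 4.1(b), with $\gamma$ as its own shadow, gives the required chain.

**Step 5. Proof of (iv).** A pole-slipping orbit on $\partial\mathcal A$ violates A2. If bounded subsets of $\mathcal A$ have bounded forward orbits, A2 follows by continuity. It remains to find a pole-slipping orbit on $\partial\mathcal A$ when trajectories of $\mathcal A$ start in a bounded set and reach points $y_j$ with $|y_j|\to\infty$.

Split the corresponding walks at $y_j$, and end them near $p$. Pass to a subsequence along which $y_j/|y_j|\to v$ and each part contains a fixed set of simple cycles. As in Step 4, $v$ lies in the cone generated by the slips of the first set, and $-v$ lies in that of the second.

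Hence some nonzero slips of these cycles satisfy a relation with positive coefficients, which can be taken to be integers. Lemma 4.1(b) gives a balanced chain of pole-slipping orbits that leads to $p$. By (iii), its first member has a lift on $\partial\mathcal A$. ∎

## 5 Two-Area Systems

### 5.1 The Threshold for the Tie Line

Divide the machines into areas $I_1$ and $I_2$, with the reference machine in $I_2$, and take $E_i=1$. Let $\alpha>0$ be a small parameter. Each area is a connected network with fixed susceptances $B_{ik}\ge0$ for $i\ne k$ and with conductances $\alpha g_{ik}$. One lossless tie line of susceptance $\alpha K>0$ joins $i_1\in I_1$ to $i_2\in I_2$. The system is unloaded, meaning that $P_{\mathrm m}=P_{\mathrm e}(0)$, so the operating point is $p=0$.

Let $y$ collect the relative angles and velocities within the two areas, with angles taken modulo $2\pi$. For $\alpha=0$, the variable $y$ obeys the product of two lossless systems, which we call the internal system.

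- **B3** The equilibria of the internal system are hyperbolic, and their stable and unstable manifolds intersect transversely.

The lossless energy is periodic here, so the internal system is Morse–Smale without periodic orbits. For its equilibria, write $\sigma\to\sigma'$ if $W^u(\sigma)$ meets $W^s(\sigma')$. By shadowing, this is equivalent to $\sigma\succeq\sigma'$.

Let $M^{(j)}$ be the total inertia of area $j$. Define
$$
w_j(y)=\frac1{M^{(j)}}\sum_{i,k\in I_j}g_{ik}\big(1-\cos(\theta_i-\theta_k)\big),\qquad
\beta=\frac1{M^{(1)}}+\frac1{M^{(2)}},\qquad \nu=\frac{w_1-w_2}{\beta}.
$$
With the convention $\max\emptyset=0$, put
$$
\begin{aligned}
K_{\mathrm{cl}}&=\max\big\{\min(|\nu(\sigma)|,|\nu(\sigma')|):\ \nu(\sigma)\nu(\sigma')<0\big\},\\
K_*&=\max\big\{\min(|\nu(\sigma)|,|\nu(\sigma')|):\ \nu(\sigma)\nu(\sigma')<0,\ \sigma\to\sigma'\big\}.
\end{aligned}
$$

**Theorem 5.1.** *Consider (2.2), or (2.1) with any fixed $\eta>0$. Assume B3, and that $K\ne|\nu(\sigma)|$ for every internal equilibrium $\sigma$. For all sufficiently small $\alpha>0$:*

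*(i) An energy function exists if and only if $K>K_*$, and it can then be chosen uniform.*

*(ii) A classical energy function exists if and only if $K>K_{\mathrm{cl}}$.*

*(iii) If $\sigma\to\sigma'\to0$, $\nu(\sigma)\nu(\sigma')<0$ and $|\nu(\sigma)|,|\nu(\sigma')|>K$, then a pole-slipping orbit has a lift on $\partial\mathcal A$, so A2 fails.*

*Proof.* **Step 1. Invariant circles.** Let $\psi=\theta_{i_1}-\theta_{i_2}$, and let $\zeta$ be the center of inertia of area 1 minus that of area 2. Then $\zeta-\psi$ is a linear function of the internal angles. Summing the equations over each area gives
$$
\ddot\zeta+\eta\dot\zeta=\alpha\beta\big(\nu(y)-K\sin\psi\big). \tag{5.1}
$$
For (2.2) the left side is $\dot\zeta$, and conditions on $\dot\zeta$ below are omitted.

For $\alpha=0$, each set $C_\sigma=\{y=\sigma,\ \dot\zeta=0\}\subset X$ is a normally hyperbolic circle of equilibria. By Fenichel's theorem [22], it persists for small $\alpha$ as the maximal invariant set in a fixed neighborhood. The circle, compact parts of its stable and unstable manifolds, and its strong stable leaves vary differentiably with $\alpha$.

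On the perturbed circle, $\zeta+\dot\zeta/\eta=\psi+\text{const}+O(\alpha)$. So (5.1) gives
$$
\dot\psi=\frac{\alpha\beta}{\eta}\big(\nu(\sigma)-K\sin\psi+O(\alpha)\big),
$$
with the error measured in $C^1$. For (2.2) the factor $1/\eta$ is absent.

If $|\nu(\sigma)|<K$, the circle consists of two hyperbolic equilibria and two arcs. If $|\nu(\sigma)|>K$, it is a hyperbolic periodic orbit, and we say that it rotates. Its slip is $\operatorname{sign}\nu(\sigma)\cdot d$, where $d$ advances all angles of area 1 by $2\pi$.

**Step 2. The chain recurrent set.** An $\epsilon$-path projects to an $O(\epsilon+\alpha)$-path of the internal system. Also $\dot\zeta=O(\alpha)$ on $\mathcal R$, by (5.1). So $\mathcal R$ lies near the circles and, being invariant, on them.

The flow restricted to $\mathcal R$ is itself chain recurrent [9], which excludes the arcs. Thus $\mathcal R$ consists of hyperbolic equilibria and the rotating circles, and B1 holds. The same projection shows that, for small $\alpha$, a relation $x\succeq x'$ with $x\in C_\sigma$ and $x'\in C_{\sigma'}$ forces $\sigma\to\sigma'$.

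Let $u$ be the test function obtained by making $\psi$ constant near each equilibrium. On a rotating circle $C_\sigma$, the function $f\cdot\nabla u$ has the sign of $\nu(\sigma)$.

**Step 3. The case $K>K_*$.** By Lemma 3.1, an ordered balanced measure would be supported on pairwise comparable rotating circles. By the definition of $K_*$, these all turn in the same direction. Then $\int f\cdot\nabla u\,d\mu\ne0$, a contradiction. Theorem 3.3 gives a uniform energy function.

**Step 4. The case $K<K_*$.** There are $\sigma\to\sigma'$ whose circles rotate in opposite directions. For $\alpha=0$,
$$
W^u(C_\sigma)=\{y\in W^u(\sigma),\ \dot\zeta=0\},\qquad W^s(C_{\sigma'})=\{y\in W^s(\sigma')\}.
$$
These intersect transversely by B3, and a transverse intersection persists for small $\alpha$. So $C_\sigma,C_{\sigma'}$ is a balanced chain, and Lemma 4.2 completes (i).

Suppose also that $\sigma'\to0$. For $\alpha=0$, the manifold $W^u(C_{\sigma'})$ is invariant under shifts of $\psi$, so it comes arbitrarily near $\Pi(p)$. A neighborhood of $\Pi(p)$ independent of $\alpha$ lies in $\Pi(\mathcal A)$, because it is covered by strong stable leaves of points of $C_0$ with $|\psi|<1$. Hence the chain leads to $p$ for small $\alpha$. Lemma 4.2 gives (iii).

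**Step 5. Classical functions.** If $K<K_{\mathrm{cl}}$, there are orbits with slips $d$ and $-d$. A classical energy function with linear part $\xi\cdot\delta$ would need both $\xi\cdot d<0$ and $\xi\cdot d>0$.

If $K>K_{\mathrm{cl}}$, all rotating circles turn the same way, say with $\dot\psi>0$. We follow the construction of [12]. Take a smooth function $L$ on $X$ with $f\cdot\nabla L<0$ off $\mathcal R$ and $f\cdot\nabla L\le-|\omega|^2$ for large $\omega$. For large $M$, the derivative of $ML-u$ along the flow is negative off $\mathcal E$ and bounded away from zero outside each $U_s$. So $ML-u$ is a classical energy function. ∎

The regime $K<K_*$ occurs for ordinary resistive lines, for which $g_{ik}<0$ on every line within an area. With finite inertias, $w_j<0$ at every nonzero equilibrium of area $j$. Suppose the areas have nonzero equilibria $\sigma_1\to0$ and $\sigma_2\to0$ with different values, say $w_1(\sigma_1)<w_2(\sigma_2)$. Then $(\sigma_1,\sigma_2)\to(0,\sigma_2)\to0$, and $\nu$ changes sign at the first step. Thus $K_*>0$, and (iii) applies to all small $K$.

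### 5.2 Four-Machine System

Take four machines in a line, with
$$
M_i=1,\qquad B_{12}=B_{34}=1,\qquad B_{23}=\alpha K,\qquad G_{12}=\alpha g_1,\qquad G_{34}=\alpha g_2 .
$$
Each area is an unloaded pendulum, so B3 holds for both models and every $\eta>0$. At the internal equilibria $(0,0)$, $(\pi,0)$, $(0,\pi)$ and $(\pi,\pi)$, the values of $\nu$ are $0$, $2g_1$, $-2g_2$ and $2(g_1-g_2)$. For $g_1g_2>0$ this gives
$$
K_{\mathrm{cl}}=2\min\{|g_1|,|g_2|\},\qquad K_*=2\min\{|g_1|,|g_2|,|g_1-g_2|\}.
$$
For example, let $(g_1,g_2)=(-3,-2)$. For each fixed $K$ below and all small $\alpha$, Theorem 5.1 gives the following.

| Tie strength | Energy function | Trajectories on $\partial\mathcal A$ |
|---|---|---|
| $K>4$, $K\ne6$ | a classical one exists | all converge to equilibria |
| $2<K<4$ | one exists, but no classical one | all converge to equilibria |
| $0<K<2$ | none exists | some slip poles forever |

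In the last regime, trajectories starting in one fixed bounded set slip arbitrarily many poles, slip them all back, and converge to the original operating point.

For $K<2$, the reduced system on the torus has one sink, one 1-saddle, two pole-slipping orbits of index one, and one repelling pole-slipping orbit. Its index-one elements are thus of the same number and type as those found in the third example of [1].

This system satisfies B2. Only the intersections of $W^u(C_{(\pi,0)})$ and $W^u(C_{(0,\pi)})$ with the stable manifold of the saddle need checking. Compact fundamental domains of these unstable manifolds lie in $W^s(C_0)$, where the stable manifold of the saddle is a strong stable leaf. As $\alpha\to0$, the unstable manifolds tend to $\{\theta_3=\theta_4\}$ and $\{\theta_1=\theta_2\}$, and the leaves tend to $\{\zeta=\text{const}\}$. These are transverse.

Neither index-one orbit connects to another periodic orbit. By Theorem 4.4(iii), neither has a lift on $\partial\mathcal A$, although both lie on the boundary of $\Pi(\mathcal A)$ in the torus. By Theorem 4.4(ii), $\partial\mathcal A$ is the closure of the stable manifolds of two translates of the 1-saddle. We have not checked B2 for the numerical data of [1].

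## 6 Conclusion

This paper traces the failure of energy functions in lossy power systems to recurrent motions that can be visited in succession and whose pole slips cancel. With hyperbolic equilibria, this is the exact obstruction to a uniform energy function. Under Axiom A and strong transversality, it is the exact obstruction to any energy function, and it is detected by periodic orbits and their connections. Under the same assumption, pole-slipping orbits decide whether boundary trajectories are bounded, while equilibria and closed orbits generate the boundary. For unloaded, weakly tied Morse–Smale areas with small losses, the criterion reduces to an explicit threshold.

Two questions remain open. Without B2, Theorem 3.3 does not decide whether a non-uniform energy function exists. It is also not known here how large the set of physical parameters satisfying B2 is.
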